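# Rounding Error Keeps Gradient Descent at the Edge of Stability: Global Convergence, Overshoot, and Blow-up in a Minimalist Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent is analyzed in exact arithmetic and run with rounding errors. We show that at the edge of stability this difference can decide whether training succeeds. We study deep linear networks with one neuron per layer and model rounding as Gaussian noise of relative size $e^{-b}$. For every dataset and depth, we prove that gradient descent at moderate precision drives the average loss to its minimum, while the sharpness never rises much above $2/\eta$. The permitted step size $\eta$ is not limited by the sharpness that gradient flow would reach. We then show that high precision destroys this behavior. For two layers and data with one dominant direction, we compute the limiting sharpness at the first loss spike as an explicit function of the precision. In exact arithmetic it is $12.595\ldots/\eta$, and the loss then blows up. The two results locate the critical precision at $b\asymp\eta^{-2}$.

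## 1. Introduction

During neural network training with gradient descent (GD), the sharpness typically climbs to $2/\eta$ and then fluctuates near that value while the loss keeps falling (Cohen et al., 2021). The usual explanation is self-stabilization: above the threshold an oscillation grows, and the oscillation lowers the sharpness (Damian et al., 2023).

This explanation leaves two questions. Does the feedback control an entire run on general data, from initialization to a small loss? And what starts the oscillation, after a long stable phase has suppressed it? Yoo, Song and Yun (2025) found that the second question matters. Their minimalist model trains at the edge of stability in ordinary floating point, but it can blow up when the arithmetic is made more accurate.

We answer both questions for that model.

- In Section 4, we prove global convergence at the edge of stability at moderate precision. The theorem covers every dataset and depth. It assumes no eigengap and nothing about the trajectory.
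- In Section 5.1, we derive the law that links precision to sharpness overshoot, for two layers and data with one dominant direction.
- In Section 5.2, we prove that high precision causes blow-up on such data. Consequently, the upper limit on precision in our convergence theorem is optimal for two layers, up to a constant factor.

### 1.1 Related Works

**Convergence at the Edge of Stability.** Existing proofs for linear networks treat one data point (Zhu et al., 2023; Song and Yun, 2023) or special two-dimensional inputs (Liu et al., 2025). Other results are local to a manifold of minimizers (MacDonald et al., 2025; Gan, 2026) or concern logistic regression (Wu et al., 2023). Kapoor and Ge (2026) prove persistent oscillation in a limit of a two-point classification problem. The divergence threshold $4/\eta$ for two-layer models is due to Lewkowycz et al. (2020), and Liang and Montúfar (2025) give its exact form for scalar-vector factorization. In those two works the step size is too large at initialization. Here, the initial sharpness is a vanishing fraction of $2/\eta$.

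**Central Flows.** Cohen et al. (2025) model GD by a flow whose sharpness stays at most $2/\eta$. Berthier (2026) derives this flow formally. Triggiano (2026) proves an averaging theorem at the edge for a structured class of losses. Our Theorem 5.3 shows that this description can fail for exact GD started well inside the stable region.

**Delayed Bifurcations.** Analytic systems lose stability late when a parameter drifts slowly (Neishtadt, 1987). Baesens (1991) and Fruchard and Schäfke (2003) study this delay for period doubling, and the former examines how noise shortens it. Itin (2026) applies the theory to training, through a linearized model, a heuristic noise estimate, and experiments. We take the mechanism, and the idea of truncating a series at its smallest term, from this literature. We prove the exact delay for a nonlinear training run that generates its own drift, and we prove the blow-up that follows.

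## 2. Precision as a Factor in Sharpness Dynamics

The experiments of Yoo et al. (2025) can be summarized as follows.

**Phenomenon 1 (Precision dependence).**

- **Delay:** more precision postpones the first drop in sharpness.
- **Blow-up:** at high precision, the loss of the minimalist model can explode.
- **Saturation:** in a small nonlinear network, additional precision eventually has no effect.

They hypothesize that accurate arithmetic lets the unstable component become too small to trigger self-stabilization in time. Section 5 proves this, and obtains all three effects in the minimalist model.

## 3. Minimalist Model at Finite Precision

**Model and Task.** We write $|\cdot|$ for the Euclidean norm. Given $X\in\mathbb R^{N\times d}$, $y\in\mathbb R^N$ and a depth $D\ge2$, the parameters are $\theta=(u,v^{[1]},\dots,v^{[D-1]})\in\mathbb R^d\times\mathbb R^{D-1}$. The loss is
$$L(\theta)=\frac1{2N}\Big|Xu\prod_jv^{[j]}-y\Big|^2 .$$
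By subtracting a constant from $L$, we assume that $y$ lies in the column space of $X$, and we take $y\neq0$. We put $L_0=\max\{L(0),L(\theta_0)\}$.

**Sharpness and Difficulty.** The sharpness is $S(\theta)=\lambda_{\max}(\nabla^2L(\theta))$. Let $\sigma_1\ge\dots\ge\sigma_r>0$ be the singular values of $X$, let $d_i$ be the coordinates of $y$ along the left singular vectors, and let $\Pi$ project onto the row space. Set $\lambda=\sigma_1^2/N$. Yoo et al. define the dataset difficulty $Q=\sum_id_i^2/\sigma_i^2$. They show that balanced gradient flow, if it reaches a global minimum, ends with sharpness at least $\hat S_D=\lambda Q^{(D-1)/D}$.

**Optimizer.** At the edge of stability, the scalar weights have size of order $m=(\eta\lambda)^{-1/(2D-2)}$. We define *GD at precision $b$* by
$$\theta_{t+1}=\theta_t-\eta\nabla L(\theta_t)+me^{-b}\xi_t,$$
where the $\xi_t$ are standard Gaussian vectors, independent of each other and of $\theta_0$. This models arithmetic with $b/\log2$ bits. Exact GD is the case $b=\infty$.

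## 4. Convergence at Moderate Precision

**Assumption 4.1 (Initialization).** All scalar weights start at the same value $\bar v\in(0,m/2]$, and $|\Pi u_0|\le\bar v/3$.

**Theorem 4.2 (Global convergence).** *For each $D\ge2$ there are $c,C>0$, depending only on $D$, with the following property. Take any dataset and any initialization satisfying Assumption 4.1 and $\eta L_0\le c\bar v^2$. Put $\nu^2=2\eta L_0/m^2$. Suppose that $T\ge2$ and*
$$C\log(rT/\nu)\le b\le c/\nu^2 .$$
*Then, with probability at least $1-e^{-b/2}$,*
$$\max_{t\le T}S(\theta_t)\le\frac{2+C\nu\sqrt b}{\eta},\qquad \max_{t\le T}L(\theta_t)\le CbL_0,$$
*and*
$$\sum_{t<T}L(\theta_t)\le C\lambda\,(m/\bar v)^{D-1}\,(Q+m^{2D}).$$

The hypotheses do not involve $Q$, so $\eta\hat S_D$ may be arbitrarily large. The last bound does not depend on $T$. The average loss therefore decays like $1/T$, over horizons exponentially long in $b$. The same bound limits the number of loss spikes above any given height, so the spikes must die down.

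**Remark 4.3.** The proof rests on the quantity
$$\mathcal W=\beta^\top u-\frac{v^{D+1}}{D+1},$$
where $\beta$ is the minimum-norm solution of $X\beta=y$ and $v$ is the common scalar weight. For balanced two-layer gradient flow, $-\mathcal W$ is, up to a constant, the Bregman divergence in the mirror-flow description of Azulay et al. (2021). We show that $\mathcal W$ also increases along discrete steps that are unstable and raise the loss.

## 5. Overshoot and Blow-up at High Precision

We now take $D=2$, so that $\nu^2=2\eta^2\lambda L_0$. We consider data with a large common component and a weak signal, as in the synthetic precision experiment of Yoo et al.

**Assumption 5.1 (One dominant direction).** The rank $r\ge2$, the singular vectors, $\sigma_1$ and $y$ are fixed, with $(d_2,\dots,d_r)\ne0$. For $i\ge2$ we have $\sigma_i=\delta\bar\sigma_i$, with fixed $\bar\sigma_i>0$. We take a sequence of parameters $(\eta,\delta,b)$ along which
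$$\eta\to0,\qquad \delta/\eta\to0,\qquad \varepsilon b\to\kappa\in(0,\infty],\qquad\text{where }\ \varepsilon=\frac\eta N\Big(\sum_{i\ge2}\sigma_i^2d_i^2\Big)^{1/2}.$$
The initialization has a fixed probability density on the cone $\mathcal K=\{(u,v):|\Pi u|<v/3\}$.

The condition $\delta/\eta\to0$ is equivalent to $\eta\hat S_2\to\infty$. During progressive sharpening, the sharpness grows by a factor of about $e^{2\varepsilon}$ per step.

### 5.1 Sharpness at the First Spike

**Definition 5.2 (Overshoot level).** Let
$$I(s)=\frac12\int_2^s\frac{\log|1-x|}{x}\,dx .$$
The *overshoot level* $s_\kappa$ is the solution $s>2$ of $I(s)=\bar\kappa$, where $\bar\kappa=\min\{\kappa,\pi^2/8\}$.

In terms of the dilogarithm, $I(s)=\pi^2/8-\frac12\operatorname{Re}\operatorname{Li}_2(s)$. In particular, $I(0)=\pi^2/8$, and $I\ge I(2)=0$.

**Theorem 5.3 (Overshoot law).** *Under Assumption 5.1, let $\tau$ be the first time that $L(\theta_t)>2L_0$. Then $\tau<\infty$ with probability tending to one, and*
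$$\eta S(\theta_\tau)\to s_\kappa\quad\text{in probability.}$$

For small $\kappa$, we have $s_\kappa=2+\sqrt{8\kappa}+O(\kappa)$. The level increases with the precision until $\kappa=\pi^2/8$. From there on it equals
$$s_\infty=12.595\ldots,$$
the positive zero of $\operatorname{Re}\operatorname{Li}_2$. This constant does not depend on the labels, the weak singular values, or the initialization.

### 5.2 Blow-up

**Theorem 5.4 (Blow-up).** *Under Assumption 5.1, the following hold.*

*(a) If $\kappa>I(4)=0.203\ldots$, and in particular in exact arithmetic, then*
$$\eta\sup_tS(\theta_t)\to\infty\quad\text{and}\quad\eta^2\sup_tL(\theta_t)\to\infty\qquad\text{in probability.}$$

*(b) Let $b=\infty$. Every fixed open ball in $\mathcal K$ eventually contains a nonempty open set of initializations from which $L(\theta_t)\to\infty$ as $t\to\infty$.*

For example, take $\delta=\eta^2$ and a closed ball in $\mathcal K$. At precision $b=1/\eta$, Theorem 4.2 applies to every initialization in the ball once $\eta$ is small, and the average loss over $\lceil\eta^{-5}\rceil$ steps tends to zero. With the same data and step size, exact GD blows up from most of the ball, in the sense of (a), and diverges from an open subset of it.

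**Corollary 5.5 (Critical precision).** *For $D=2$, the restriction $\nu^2b\le c$ in Theorem 4.2 is optimal up to the constant. If $\eta\to0$ and $\eta^2b\to\infty$, however slowly, there are datasets with fixed $\lambda$ and bounded $L_0$ on which Theorem 5.4(a) holds.*

*Proof.* For finite $b$, take $\delta=b^{-1/2}$. Then $\delta/\eta\to0$ and $\varepsilon b\asymp\eta\sqrt b\to\infty$. For $b=\infty$, take $\delta=\eta^2$. ∎

## 6. Conclusion

In the minimalist model, small random errors make self-stabilization work throughout training on every dataset. Without them, it can begin too late to prevent blow-up. Exact arithmetic is therefore not always a faithful idealization of training at the edge of stability.

Our results have limits. Rounding is modeled by independent noise, although the lower bound on the overshoot (Lemma A.3) holds for arbitrary errors of the same size. Section 5 requires two layers and one dominant direction. Divergence to infinity is proved on open sets, while the high-probability statement is the weaker Theorem 5.4(a). We also do not determine the best constant in the critical precision.

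## A. Technical Details

### A.1 Reparameterization of the Minimalist Model

The component of $u$ outside the row space affects nothing. We drop it and express $u$ in the right singular basis. We then divide all weights by $m$ and multiply the loss by $\eta/m^2$. Reusing the same letters, we obtain
$$L=\tfrac12|z|^2,\qquad z=Pg-y,\qquad g=Bu,\qquad P=\prod_jv^{[j]} .$$
Here $B=\operatorname{diag}(a_i)$, $a_i=\sigma_i/\sigma_1$, and $y_i=\sqrt{\eta/N}\,d_i/m$. We choose the signs of the singular vectors so that $y_i\ge0$. The update becomes
$$\theta_{t+1}=F(\theta_t)+e^{-b}\xi_t,\qquad F=\mathrm{id}-\nabla L,$$
and the Hessian is $\eta$ times the original one.

Put $A=B^2$, $s=P^2$, $q=z^\top(z+y)$ and $\beta=B^{-1}y$, so that $|\beta|^2=Q/m^{2D}$. A superscript $+$ denotes the value after applying $F$. Then $u^+=u-PBz$ and $v^{[j]+}=v^{[j]}-q/v^{[j]}$. Defining $\rho$ by $P^+=(1-\rho)P$, we get
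$$z^+=(1-\rho)(\mathrm{Id}-sA)z-\rho y.\tag{1}$$

### A.2 Proof of Theorem 4.2

Implicit constants depend only on $D$. We choose a large $K$, then a small $c$, then a large $C$. Set $h=K\nu\sqrt b$ and $v=v^{[1]}$. The hypotheses give
$$|y|,|z_0|\le\nu\le h,\qquad v_0\le\tfrac12,\qquad|u_0|\le v_0/3,$$
and they make $h$ and $\nu/v_0$ as small as we wish.

Except with probability $T(r+D)e^{-b}$, we have $|\xi_t|\le e^{b/2}$ for all $t<T$. We work on this event. Call a quantity *negligible* if it is at most $(T/\nu)^{O(1)}e^{-b/2}$. For large $C$, each negligible quantity below is at most $\nu^3$, even after summation over time.

Call a state *controlled* if
$$|z|\le6h,\qquad s\le2+h,\qquad |z|\le5\nu\ \text{ when }s\le\tfrac12,\qquad v\ge v_0/2.$$
Suppose that $\tau\le T$ is the first uncontrolled time. Outside an event of small probability, Steps 1–4 verify the four conditions at time $\tau$, which is a contradiction.

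Before $\tau$, the ratio $(|z|+\nu)/v$ is small, and hence so is $q/v^2$. The map $F$ multiplies $(v^{[j]})^2-(v^{[k]})^2$ by $1-q^2/(v^{[j]}v^{[k]})^2$. By induction, the scalar weights agree up to a negligible error. So, up to such errors, $P=v^{D-1}$ and $1-\rho=(1-q/v^2)^{D-1}$. In particular, $\rho$ is small, both $\rho$ and $s-s^+$ have the sign of $q$, and
$$\tfrac12|q|\le|s-s^+|\le7D|q|\qquad\text{when }s\ge\tfrac12.\tag{2}$$
If $|z|\ge\nu$, then $q\ge0$, and (1) gives
$$|z^+|\le\max\{1,s-1\}\,|z|.\tag{3}$$

**Step 1: spikes are small.** Consider a maximal stretch of times with $|z|>2\nu$. By (1), it starts with $|z|\le3\nu$. Along it $q\ge|z|^2/2$, so $s$ decreases. By (2) and (3), $F$ increases $|z|^2$ only when $s>2$, and then by at most
$$3h|z|^2\le12h(s-s^+).$$
The total decrease of $s$ over these steps is at most $h+O(h^2)\le2h$. Hence $|z|^2\le10\nu^2+24h^2\le36h^2$ through time $\tau$.

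**Step 2: the overshoot is small.** We adapt the coupling argument of Jin et al. (2017). Let $n=\lceil12b/h\rceil$. For $t_0\ge1$, let $\mathcal A(t_0)$ be the event that, on $[t_0,t_0+n]$, all scalar weights lie in $[1,2]$ and
$$s_t\ge2+h/3,\qquad\sum_{t=t_0}^{t_0+n}(|g_t|^2+\nu^2)\le h/K.$$
We claim that $\mathbb P(\mathcal A(t_0))\le3e^{-2b}$.

Fix all the noise except the first $u$-coordinate of $\xi_{t_0-1}$. Take two values of that coordinate for which $\mathcal A(t_0)$ holds. The difference of the two runs satisfies $\Delta_{t+1}=(\mathrm{Id}-\bar H_t)\Delta_t$, where $\bar H_t$ is the Hessian averaged over the segment joining them.

The $u$-block of $\bar H_t$ is $\bar s_tA$. Here $\bar s_t\ge2+h/3$, because $P$ is log-concave along the segment. The mixed block has norm at most $e_t$, and the scalar block has norm at most $e_t^2$, for some $e_t=O(|g_t|+|g_t'|+\nu)$. For large $K$, we have $\sum e_t^2\le h/24$.

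Divide $\Delta_t$ by $\prod_{t_0\le j<t}(\bar s_j-1)$. Let $U_t$, $U_t^1$ and $V_t$ be the norms of the resulting $u$-part, first $u$-coordinate, and scalar part. Then
$$U_{t+1}\le U_t+e_tV_t,\qquad U^1_{t+1}\ge U^1_t-e_tV_t,\qquad V_{t+1}\le(1-h/6)V_t+e_tU_t,$$
with $V_{t_0}=0$ and $U^1_{t_0}=U_{t_0}$. Young's convolution inequality gives
$$\sum e_tV_t\le\frac6h\Big(\sum e_t^2\Big)\max U_t\le\tfrac14\max U_t .$$
Thus $\max U_t\le\frac43U_{t_0}$ and $U^1_{t_0+n}\ge\frac23U_{t_0}$. The first coordinates of the two runs end within distance $2$, and $(1+h/3)^n\ge e^{3b}$. So they started within distance $3e^{-3b}$. The Gaussian perturbation has density at most $e^b$, which proves the claim. We discard the events $\mathcal A(t_0)$ for $t_0\le T$. The total discarded probability is at most $e^{-b/2}$.

Now suppose that $s_\tau>2+h$. Consider the climb to time $\tau$ from the last time at which $s\le2+h/2$. Since $q\ge(|z|^2-\nu^2)/2$, inequality (2) gives
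$$s_{t+1}-s_t\le4D\nu^2-|z_t|^2/4 .$$
The climb therefore lasts at least $h/(8D\nu^2)=K^2b/(8Dh)$ steps, and the mean of $|z|^2$ over it is at most $16D\nu^2$. For large $K$, some block of $n+1$ consecutive interior times has mean at most $32D\nu^2$. On that block,
$$\sum(|g|^2+\nu^2)=O(\nu^2n)=O(h/K^2).$$
So one of the discarded events occurs. Hence $s_\tau\le2+h$.

**Step 3: the residual is small at low sharpness.** Call coordinate $i$ *low* if $a_i^2\le1/3$, and *high* otherwise. The low multipliers $1-sa_i^2$ lie in $[0,1]$. As in (3), $F$ cannot increase $|z^{\rm low}|$ once it exceeds $\nu$. So $|z^{\rm low}|\le2\nu$ throughout.

Let $t\le\tau$ and $s_t\le1/2$. If $s$ has never exceeded $1$, then (3) gives $|z_t|\le5\nu$. Otherwise, let $t_0-1$ be the last earlier time with $s>1$, so that $s_{t_0}\ge0.9$. While $s\in[1/2,1]$, the high multipliers lie in $[0,5/6]$, and (1) gives
$$|z^{\rm high}_{t_0+j}|\le\nu+6h(0.9)^j .$$
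By (2), step $j$ changes $s$ by $O(\nu^2+h^2(0.9)^j)$. Since $b\le c/\nu^2$, it follows that $s$ stays above $1/2$ for at least $10b$ steps. After these steps $|z|\le4\nu$, and (3) then gives $|z_t|\le5\nu$.

**Step 4: the scalar weights do not collapse.** Define an auxiliary sequence by $\bar u_0=u_0$ and
$$\bar u_{t+1}=(\mathrm{Id}-s_tA)\bar u_t+P_tBy,$$
except that its high coordinates are reset to zero whenever $s_t>1$. In this step we use $P=v^{D-1}$, which costs a negligible error. By the contraction found in Step 3, $u_t-\bar u_t$ is negligible whenever $s_t\le1/2$.

Put $\bar g=B\bar u$, $\underline v_t=\min_{k\le t}v_k$, and $J_{t,i}=[0,y_i/\underline v_t^{D-1}]$. These intervals grow with $t$. Each update replaces $\bar g_i$ either by $0$ or by a convex combination of $\bar g_i$ and $y_i/P_t\in J_{t,i}$. So once $\bar g_i$ enters its interval, it stays there. Before it enters, $\bar u_i$ keeps its sign and decreases in modulus. On the entering step, it can pass zero by at most $P_ty_i$.

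A new minimum of $v$ at time $t+1$ requires $s_t\le1/2$. For fixed $g=g_t$, the map
$$v\mapsto v-v^{D-2}g^\top(v^{D-1}g-y)$$
has derivative $1+O(\nu^2/v_0^2)>0$ on $[\underline v_t,v_t]$. Hence, up to negligible errors,
$$\underline v_t-\underline v_{t+1}\le\sum_i\underline v_t^{D-2}\,\bar g_{t,i}\big(\underline v_t^{D-1}\bar g_{t,i}-y_i\big)\le\sum_{i:\,\bar g_{t,i}\notin J_{t,i}}\frac{|\bar u_{t,i}|\,|\bar u_{t,i}-\bar u_{t+1,i}|}{v_t}.$$
For the second inequality, the terms with $\bar g_{t,i}\in J_{t,i}$ are nonpositive. The other terms increase when $\underline v_t$ is replaced by $v_t$.

We now sum over the times of new minima. For each $i$, the increments of $\bar u_i$ telescope, so the total is at most
$$\sum_i|u_{0,i}|\Big(\frac{2|u_{0,i}|}{v_0}+y_i\Big)\le\Big(\frac29+\frac\nu3\Big)v_0 .$$
Therefore $v_\tau>v_0/2$. We conclude that every state up to time $T$ is controlled.

**Step 5: conclusion.** At a controlled state, the $u$-block of the Hessian has norm $s$, the mixed block has norm $O(h)$, and the scalar block has norm at most $1$. The sharpness is thus at most $2+O(h)$, and the loss is at most $18h^2$.

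Let $\mathcal W=\beta^\top u-v^{D+1}/(D+1)$. Since $\beta^\top(u^+-u)=-Py^\top z$ and $|q|\le|z|(|z|+\nu)$, we have, up to negligible errors,
$$\mathcal W^+-\mathcal W=-Py^\top z+Pq+O(Pq^2/v^2)\ge\tfrac12P|z|^2 .$$
Moreover,
$$(|u|^2-v^2)^+-(|u|^2-v^2)=s|Bz|^2-q^2/v^2\le2P|z|^2 .$$
Put $\Sigma=\sum_{t<T}P_t|z_t|^2$. Since $|u_t|\le1+t$, the noise has a negligible effect on the second relation, which gives $|u_T|^2\le4+2\Sigma$. The first relation then gives
$$\Sigma/2\le|\beta|\big(\sqrt{4+2\Sigma}+2\big)+2 .$$
Thus $\Sigma=O(1+|\beta|^2)$. Finally, $P_t\ge(v_0/3)^{D-1}$. Returning to the original units proves the theorem. ∎

### A.3 Auxiliary Lemmas and Proofs

From now on, Assumption 5.1 holds. Write $u=(x,w)\in\mathbb R\times\mathbb R^{r-1}$, and let $z=xv-y_1$ denote only the *first* residual. Up to an additive constant,
$$L=\tfrac12z^2-\varepsilon v\,\mathbf n^\top w+\tfrac12\varepsilon v^2w^\top Mw .$$
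Here $\mathbf n$ is a unit vector, $\|M\|=O(\delta/\eta)=o(1)$, $|y|=O(\eta)$ and $\varepsilon=o(\eta^2)$. On bounded sets,
$$\det DF=(1-v^2)(1-x^2)-(2xv-y_1)^2+O(\varepsilon).\tag{4}$$
If $v$ is also bounded away from zero, then (1) reads
$$z^+=(1-\rho)(1-s)z-\rho y_1,\qquad\rho=z(z+y_1)/s+O(\varepsilon).\tag{5}$$

At an arbitrarily small cost in probability, we assume that the unscaled initialization has a bounded density with compact support in $\mathcal K$. We work on the event that $|\xi_t|\le1/\varepsilon$ for all $t\le\varepsilon^{-3}$. Its complement has probability at most $e^{-1/\varepsilon}$. On this event, the perturbations are smaller than every power of $\varepsilon$.

Fix a small $\gamma>0$. Terms $o(1)$ tend to zero uniformly along the sequence, for fixed $\gamma$. We write $o_\gamma$ for a term satisfying $\lim_{\gamma\to0}\limsup|o_\gamma|=0$. Put $\zeta=z/\varepsilon$ and $\iota=\sqrt\eta+\|M\|$.

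**Lemma A.1 (Initial phase).** *Let $t_1$ be the first time that $s\ge2\gamma$. Then $t_1\le\varepsilon^{-2}$ and $\sum_{t<t_1}s_t\le3\gamma/\varepsilon$. Up to time $t_1$, we have $L\le(1+o(1))L_0$ and $\|\nabla^2L\|=O(s)$. At time $t_1$, we have $w=v\mathbf n+O(\iota)$ and $\zeta=o(1)$.*

*Proof.* On the ball $|\theta|^2\le5\gamma$, the Hessian has norm less than $1/2$, so $L^+\le L-\frac12|\nabla L|^2$. Each step changes $v^2-|u|^2$ by at most $|\nabla L|^2$. The total change up to time $\min\{t_1,\varepsilon^{-2}\}$ is therefore $O(\eta^2)$.

By induction, $v^2-|u|^2\asymp\eta$ and the orbit stays in the ball. Also $v$ stays positive, since its steps are $O(\eta v)$. This gives the bounds on the loss and the Hessian. It also gives $z=O(\eta)$, $x=O(\sqrt\eta)$ and $v=|w|+O(\sqrt\eta)$.

Let $V_t=\varepsilon\sum_{k<t}v_k$. Summing $w^+=w+\varepsilon v(\mathbf n-vMw)$ shows that $V_t$ is bounded and that
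$$w_t=V_t\mathbf n+O(\iota),\qquad v_t=V_t+O(\iota).$$
The increments of $V_t$ lie between a multiple of $\varepsilon\sqrt\eta$ and $\varepsilon$. This proves the bounds on $t_1$, $\sum s_t$ and $w$.

It also shows that $s\ge\gamma$ during the last $c_\gamma/\varepsilon$ steps before $t_1$, for some $c_\gamma>0$. On these steps, (5) gives $|z^+|\le(1-\gamma/2)|z|+O(\varepsilon\eta)$. Hence $\zeta=o(1)$ at time $t_1$. ∎

**Normal form.** Let $w'$ be the component of $w$ orthogonal to $\mathbf n$, and set
$$p=\iota^{-1/2}\big(v(\mathbf n^\top w-v),\ w'\big).$$
In the variables $(\zeta,v,p)$, the update reads
$$v^+=(1+\varepsilon)v+\varepsilon\sqrt\iota\,p_1/v+\varepsilon O(\iota),\qquad w^+=w+\varepsilon v\mathbf n+\varepsilon O(\iota).$$
Here $O(\iota)$ stands for a polynomial in $\zeta,v,1/v,p$ with coefficients $O(\iota)$. In particular,
$$\mathbf n^\top w^+-v^+=(1-\varepsilon)\sqrt\iota\,p_1/v+\varepsilon O(\iota).$$
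Together with (1), this puts $F$ in the form
$$v^+=e^\varepsilon v(1+\varepsilon f_1),\qquad p^+=p+\varepsilon f_2,\qquad\zeta^+=(1-v^2)\zeta+f_3,\tag{6}$$
where the $f_i$ are polynomials of bounded degree in $\zeta,v,1/v,p$, with coefficients $o(1)$.

Let $\tau'$ be the first time after $t_1$ that $|\zeta|>1$, and put $\bar s_t=2\gamma e^{2\varepsilon(t-t_1)}$. Until $\tau'$, and as long as $\bar s_t\le15$, Lemma A.1 and (6) give
$$s_t=\bar s_t+o(1),\qquad s_{t+1}-s_t=2\varepsilon s_t(1+o(1)),\qquad p_t=o(1).\tag{7}$$
While $\bar s_t\le2-\gamma$, the last equation of (6) is contracting, so $\zeta_t=o(1)$. In particular, any two fixed choices of $\gamma$ eventually give the same $\tau'$.

The next lemma constructs graphs $\zeta=Z(v,p)$ that are invariant up to an exponentially small error. The exponent is sharp enough to determine $s_\infty$. The *defect* of $Z$ is $\zeta^+-Z(v^+,p^+)$, evaluated at $\zeta=Z(v,p)$.

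**Lemma A.2 (Almost invariant graphs).** *For $a\in[\gamma,2]$, let $\Omega_a$ be the complex region $\{a\le|v|^2\le16,\ |p_i|\le4\}$. There are real Laurent polynomials $Z_a$ such that, uniformly in $a$, we have $Z_a=o(1)$ on $\Omega_a$, and the defect of $Z_a$ on $\Omega_a$ has modulus at most*
$$E(a)=\exp\big((I(a)-\pi^2/8+o_\gamma)/\varepsilon\big).$$
*If $a\le a'\le2$, then $|Z_{a'}-Z_a|\le E(a)$ on $\Omega_{a'}$.*

*Proof.* Put $\mu_j=\gamma+1-e^{-\varepsilon j}$ and $J=\lceil2/\varepsilon\rceil$. Let $k$ be the largest integer $k\le1/(\gamma\varepsilon)$ with $\mu_k\le a$. Let $\mathcal P_a$ be the span of the monomials $v^{-j}p^l$ with $-J\le j\le k$ and total degree $|l|\le J$. Let $\pi_a$ discard all other monomials.

*Two norms.* Consider norms of the form
$$\Big\|\sum c_{jl}v^{-j}p^l\Big\|=\sum|c_{jl}|\,\omega_jR^{|l|},\qquad\omega_j=\begin{cases}R^{|j|},&j\le0,\\(\alpha_0\cdots\alpha_{j-1})^{-1/2},&j>0.\end{cases}$$
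The *weak* norm has $R=4$ and $\alpha_j=a$. The *strong* norm has $R=12$ and $\alpha_j=\min\{\mu_j,a\}$. The strong norm dominates the weak norm, which dominates the supremum on $\Omega_a$.

Both are Banach algebra norms. Indeed, $\omega_{i+j}\le\omega_i\omega_j$ holds for $i,j\ge0$ because $\alpha$ is nondecreasing. It holds for $j<0$ because $\omega_{i-1}\le R\omega_i$ for every $i$.

*A contraction.* Define
$$\mathcal T(Z)=v^{-2}\big[Z-Z(v^+,p^+)+f_3\big],$$
with $\zeta=Z$ substituted throughout. The defect of $Z$ is $v^2(\mathcal T(Z)-Z)$. If all the $f_i$ vanish, $\mathcal T$ reduces to the linear map
$$\mathcal T_0:\ v^{-j}p^l\mapsto(1-e^{-\varepsilon j})\,v^{-j-2}p^l .$$
In either norm, $\mathcal T_0$ multiplies the norm of a monomial of $\mathcal P_a$ by at most

- $(\mu_j-\gamma)/\mu_j\le1/(1+\gamma)$, if $0\le j\le k$;
- $O(\varepsilon)$, if $j=-1$;
- $(e^{2+\varepsilon}-1)/16<1/2$, if $j\le-2$.

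Now let $Z=\sum c_{jl}v^{-j}p^l\in\mathcal P_a$ be complex, with $\|Z\|\le2$. Then $\|f_i\|=o(1)$, and
$$\mathcal T(Z)-\mathcal T_0Z=v^{-2}\Big[f_3+\sum c_{jl}e^{-\varepsilon j}v^{-j}\big(p^l-(1+\varepsilon f_1)^{-j}(p+\varepsilon f_2)^l\big)\Big].$$
This has norm $o(1)$, since $\varepsilon(|j|+|l|)$ is bounded. It is holomorphic in $Z$, so Cauchy's estimate makes it $o(1)$-Lipschitz on the unit ball.

Hence, in either norm, $\pi_a\mathcal T$ is a $(1-\gamma/2)$-contraction of the unit ball of $\mathcal P_a$. Let $Z_a$ be its fixed point in the strong ball. It is real and has strong norm $o(1)$.

*Size of the defect.* The series $\mathcal T(Z_a)-Z_a$ has strong norm at most $1$ and contains only discarded monomials. Comparing the two weights on these monomials, its weak norm is at most
$$\max\{3^{-J},\Delta(a)\},\qquad\Delta(a)=\prod_{j=0}^k(\mu_j/a)^{1/2}.$$
The first term is at most $e^{-2/\varepsilon}$, which suffices because $2>\pi^2/8$. For the second, uniformly in $a$,
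$$\varepsilon\log\Delta(a)\to\Phi_\gamma(a):=-\frac12\int_0^{1/\gamma}\log_+\frac a{\gamma+1-e^{-x}}\,dx .$$
As $\gamma\downarrow0$, this decreases to $-\infty$ if $a>1$. If $a\le1$, Fubini's theorem shows that it decreases to
$$\frac12\int_0^a\frac{\log(1-s)}s\,ds=I(a)-\frac{\pi^2}8 .$$
Dini's theorem, applied on $[0,2]$ to $\max\{\Phi_\gamma,I-\pi^2/8\}$, gives the stated bound on the defect.

*Comparison.* If $a'\ge a$, then $Z_a\in\mathcal P_{a'}$, and the weak norm for $a'$ is at most the weak norm for $a$. The contraction property for $a'$ bounds the weak norm of $Z_{a'}-Z_a$ by $2/\gamma$ times that of $\mathcal T(Z_a)-Z_a$. ∎

**Lemma A.3 (No early spike).** *Fix $s'\in(2,s_\kappa)$. For small $\gamma$, eventually $\tau'>t$ for every $t$ with $\bar s_t\le s'$.*

*Proof.* Put $a_t=\min\{s_t-\gamma,2\}$, which is nondecreasing by (7). Let $\chi_t=\zeta_t-Z_{a_t}(v_t,p_t)$. The orbit stays a fixed distance inside $\Omega_{a_t}$, so Cauchy's estimate gives $\nabla Z_{a_t}=o(1)$ near it. Thus $\zeta^+-Z_{a_t}(v^+,p^+)$ has $\zeta$-derivative $1-s_t+o(1)$. For $t<\tau'$, Lemma A.2 yields
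$$|\chi_{t+1}|\le(|1-s_t|+o(1))\,|\chi_t|+2E(a_t)+O(\varepsilon^{-2}e^{-b}).$$
The last two terms are at most $\exp((I(s_t)-\bar\kappa+o_\gamma)/\varepsilon)$, since $I\ge I(2)=0$. The initial value $|\chi_{t_1}|\le1$ obeys the same bound, since $I(2\gamma)=\pi^2/8+o_\gamma$. By (7) and comparison with Riemann sums,
$$\varepsilon\sum_{t'\le j<t}\log(|1-s_j|+o(1))\le I(s_t)-I(s_{t'})+o(1).$$
Summing the $O(1/\varepsilon)$ contributions gives, for $t\le\tau'$,
$$|\chi_t|\le\exp\big((I(s_t)-\bar\kappa+o_\gamma)/\varepsilon\big).$$
For small $\gamma$, this is $o(1)$ when $2-\gamma\le\bar s_t\le s'$, and then $\zeta_t=o(1)$. Smaller values of $\bar s_t$ were treated after (7). ∎

We now bound how long the delay can last, using volume. Say that $\theta_t$ *has density at most $\Lambda$ on an event $G$* if
$$\mathbb P(\theta_t\in U,\ G)\le\Lambda\operatorname{vol}(U)\quad\text{for all Borel sets }U.$$
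Our events impose conditions on successive steps, and at each time we use only the conditions imposed so far.

Such bounds propagate by the area formula. Fix the noise between two times. Suppose that, on the allowed paths, the map from the earlier state to the later one is at most $n$-to-one and has Jacobian determinant at least $\Delta$ in modulus. Then the bound is multiplied by at most $n/\Delta$. By Bézout's theorem, a point has at most $3^{r+1}$ preimages under $F$ with nonzero Jacobian.

**Lemma A.4 (Density bound).** *For some $c_\gamma>0$, the following holds after discarding an event of probability at most $e^{-c_\gamma/\varepsilon}$. Fix a value of $t_1$ and a time $t$ with $2-\gamma\le\bar s_t\le15$. On the event that $t_1$ takes this value and $\tau'>t$, the state $\theta_t$ has density at most*
$$\exp\big((\bar\kappa-I(\bar s_t)+o_\gamma)/\varepsilon\big).$$

*Proof.* The map $F$ is injective on the ball $|\theta|^2\le5\gamma$. By Lemma A.1, the Jacobian determinant up to time $t_1$ is at least $e^{-O(\gamma/\varepsilon)}$. So $\theta_{t_1}$ has density at most $\Lambda=e^{C\gamma/\varepsilon}$, with $C$ independent of $\gamma$.

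After $t_1$, on the segment between any two allowed states at time $t$,
$$DF=\operatorname{diag}(1-\bar s_t,1,\dots,1)+o(1)\tag{8}$$
in the coordinates $(x,v,w)$. When $|1-\bar s_t|\ge\gamma$, the map $F$ is therefore injective on the allowed states, with determinant $1-\bar s_t+o(1)$. Let $t_2$ be the first time that $\bar s_t\ge2-\gamma$. It suffices to prove the bound at $t_2$, since the later determinants multiply to $\exp((I(\bar s_t)+o_\gamma)/\varepsilon)$ in modulus.

*The slow coordinates.* Fix $x_{t_1}$ and the later noise, and compare two runs. By (8), the inequality $|\Delta x|\le|\Delta(v,w)|$ is preserved up to $t_2$. Each step multiplies $|\Delta(v,w)|$ by at least $1-o(1)$. So, for $t\le t_2$, the coordinate $x_t$ is a $1$-Lipschitz function of $(v_t,w_t)$, and
$$\mathbb P\big((v_t,w_t)\in U\big)\le\Lambda e^{o(1/\varepsilon)}\operatorname{vol}(U)\tag{9}$$
on our event. The set $U$ may depend on the quantities we fixed, provided its volume is bounded uniformly.

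*The bound from the noise.* Suppose that $\kappa<\infty$. The last perturbation of $x$ does not affect $(v_{t_2},w_{t_2})$, and it has density at most $e^b$. By (9), $\theta_{t_2}$ has density at most $\exp((\kappa+o_\gamma)/\varepsilon)$.

*The bound from the initialization.* We must pass through the $O(\gamma/\varepsilon)$ steps with $|1-\bar s_t|<\gamma$, where $F$ folds. Their total multiplicity is at most $e^{O(\gamma/\varepsilon)}$. On these steps, (4) gives
$$\det DF=1-s-y_1^2/s+O(\varepsilon).$$
By (7), there is a time $t_*$ such that all but $O(1)$ of these steps have $|\det DF|\ge\varepsilon|t-t_*|/2>0$.

To handle the remaining steps, note that $\partial_v\det DF=-2v+o(1)$ and $\partial_x\det DF=o(1)$ in this region. On the $1$-Lipschitz graph above, the points with $|\det DF|\le\Lambda^{-2}$ thus project to a set of $(v,w)$-volume $O(\Lambda^{-2})$. By (9) and a union bound over $t$ and $t_1$, the probability of meeting such a point is exponentially small. We discard this event.

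The determinants of the folding steps now have product at least
$$\Lambda^{-O(1)}\exp\big(-O(\gamma\log(1/\gamma))/\varepsilon\big)=e^{o_\gamma/\varepsilon}$$
in modulus, by the inequality $n!\ge(n/e)^n$. The other steps between $t_1$ and $t_2$ contribute $\exp((I(2)-I(0)+o_\gamma)/\varepsilon)$. Hence $\theta_{t_2}$ has density at most $\exp((\pi^2/8+o_\gamma)/\varepsilon)$. Taking the smaller of the two bounds proves the lemma. ∎

### A.4 Proof of Theorem 5.3

Fix $s''\in(s_\kappa,15)$ and take $\gamma$ small. Apply Lemma A.4 at the first time that $\bar s_t\ge s''$. The state lies in a bounded set, and $t_1$ has at most $\varepsilon^{-2}$ possible values. So the probability that $\tau'$ has not yet occurred is exponentially small in $1/\varepsilon$. Together with Lemma A.3, this shows that $s_{\tau'}\to s_\kappa$ in probability.

Up to time $\tau'$, the loss is at most $(1+o(1))L_0$. Before $t_1$ this is Lemma A.1, and afterwards $L\le L(0)+O(\varepsilon)$. So $\tau>\tau'$.

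Between $\tau'$ and $\tau$, we have $z=O(\eta)$, and hence $\rho=O(\eta|z|+\varepsilon)$. By (5), $|z|$ grows from above $\varepsilon$ by a factor $s-1+o(1)$ per step. While $s$ stays near $s_\kappa>2$, this growth is geometric. It therefore lasts $O(\log(1/\varepsilon))$ steps and changes $s$ by
$$O\big(\eta^2+\varepsilon\log(1/\varepsilon)\big)=o(1).$$
Thus $\tau$ is finite and $s_\tau=s_{\tau'}+o(1)$. At time $\tau$ we still have $x=O(\eta)$, so the top Hessian eigenvalue is $s_\tau+o(1)$. ∎

### A.5 Proof of Theorem 5.4

**(a) Blow-up of the sharpness.** Here $s_\kappa>4$. Put $\Theta=x^2+v^2$, and note that the sharpness is at least $\Theta/2$. On bounded sets,
$$z^+=z\big(1-\Theta+z(z+y_1)\big)+O(\varepsilon),\qquad\Theta^+=\Theta+z^2(\Theta-4)-4y_1z+O(\varepsilon).\tag{10}$$
For $\Theta\ge4$, these give $z^+/\Theta^+-z/\Theta=-z+O(z^2+\varepsilon)$. So the corrected quantity $\tilde\Theta=\Theta-4y_1z/\Theta$ satisfies
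$$\tilde\Theta^+-\tilde\Theta=z^2(\Theta-4+o(1))+O(\varepsilon).\tag{11}$$

Fix $R'>20$ and $s'\in((4+s_\kappa)/2,s_\kappa)$. Let $t_3$ be the last time that $\bar s_t\le s'$. By Lemma A.3, $\tau'>t_3$. Let $n=\lfloor\vartheta/\varepsilon\rfloor$, and let $\mathcal B$ be the event that $\Theta\le R'$ throughout $[t_3,t_3+n]$. We show that $\mathbb P(\mathcal B)\to0$.

Choose $\vartheta>0$ small, depending on $R'$ and $\kappa$ but not on $s'$ or $\gamma$. On $\mathcal B$, the vector $w$ stays bounded. By (11), $\Theta$ stays above $4+c$ for a fixed $c>0$, and $\sum z_t^2=O(1)$ over the window. By (4),
$$\det DF=1-\Theta-3x^2v^2+o(1)\le-3 .$$

Next we bound the multiplicity. There is a fixed $c_0>0$ such that $F$ is injective on the allowed states with $|z|\le c_0$. Indeed, $F$ moves these states by $O(c_0)$, so two of them with the same image are $O(c_0)$ apart. Since $DF$ is Lipschitz and has a bounded inverse there, they coincide.

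Only $O(1)$ steps of the window have $|z|>c_0$. There are $n^{O(1)}$ ways to place them, and each has at most $3^{r+1}$ preimages. So the map across the window is at most $n^{O(1)}$-to-one on $\mathcal B$. Lemma A.4 now gives
$$\mathbb P(\mathcal B)\le o(1)+\varepsilon^{-O(1)}\exp\big((\bar\kappa-I(s')+o_\gamma-\vartheta\log3)/\varepsilon\big).$$
This tends to zero when $s'$ is close to $s_\kappa$ and $\gamma$ is small. Since $R'$ was arbitrary, the sharpness blows up.

**Blow-up of the loss.** Fix $R\ge4$. Suppose that $|z|\le R$ from $t_3$ through the first time in the window that $\Theta>R'$. Consider the final stretch on which $\Theta\ge R^2+5$. There, (10) gives $|z^+|\ge2|z|-O(\varepsilon)$. Summing, and decreasing $\vartheta$ if needed,
$$\sum|z_t|\le R+O(\vartheta)\le2R .$$
Also $\Theta^+\le\Theta(1+z^2+|z|)+O(\varepsilon)$. So both the initial and final values of $\Theta$ on this stretch are bounded by a function of $R$ alone. Choosing $R'$ larger gives a contradiction. Hence the rescaled loss exceeds $R^2/2$ with probability tending to one. It equals $\eta^2\lambda$ times the original loss, which proves (a).

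**(b) Divergence.** The open set $\{|x|>2,\ |v|>2\}$ is an escape region. There $|g|\ge|x|>2$ and $|y|\le1$, so
$$|x^+|\ge(v^2-1)|x|-|v|\ge2|x|,\qquad|v^+|\ge(|g|^2-1)|v|-|g|\ge2|v| .$$
It suffices to find one initialization in the ball whose orbit enters this region. We may assume that the ball has compact closure in $\mathcal K$.

First consider any orbit with $12.5\le s_{\tau'}\le13.1$. We claim that $s$ stays in $[12,14]$ as long as $|x|\le0.3$. While both conditions hold, (5) gives $|\rho|\le0.1$ and $|z^+|\ge9|z|$. If $|x_t|\le0.3$ at the next time $t$, then $|z_t|\le1.2$, and so $|z_{t-j}|\le1.2\cdot9^{-j}$. Hence $\sum_{\tau'\le j<t}|\rho_j|\le0.002$, which proves the claim by induction. It also follows that the first time $n(\theta_0)$ with $|x|\ge0.3$ is at most $\tau'+O(\log(1/\varepsilon))$.

Call an initialization *regular* if $\tau'$ occurs before $s$ exceeds $13$. By Lemma A.3, the previous paragraph applies to all regular points. By Section A.4, applied to the uniform distribution, the other points fill an exponentially small fraction of the ball. So the regular points are $e^{-c/\varepsilon}$-dense, for a fixed $c>0$.

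If $\theta$ is regular and near the center, then $F(\theta)$ is a regular point of the ball, and $n(F(\theta))=n(\theta)-1$. Thus $n$ is not constant on the regular points. Following a chain of nearby regular points, we find two of them, $\theta$ and $\theta'$, at distance $O(e^{-c/\varepsilon})$ with $n(\theta)<n(\theta')$. By continuity, some point $\theta''$ on the segment between them satisfies
$$\max_{t\le n(\theta)}|x_t|=0.3 .$$

By Lemma A.1, the initial phase expands this segment by at most $e^{O(\gamma/\varepsilon)}$. Taking $\gamma$ small compared with $c$, the times $t_1$ of $\theta$ and $\theta''$ differ by at most one. By (7) and Lemma A.3, the orbit of $\theta''$ therefore has $12.5\le s_{\tau'}\le13+o(1)$. So it reaches a state with $|x|=0.3$ and $s\in[12,14]$. At the next step,
$$|x|\ge3.3-o(1)>2,\qquad v\ge0.9\sqrt{12}>2 .$$
The orbit has entered the escape region, and by continuity so have the orbits of all nearby initializations. ∎
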